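\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Ip}{I_{\rm pred}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem*{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Predictive information near an absorbing-state transition\\
  without Green's functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Keywords} predictive information $\cdot$ phase transitions
$\cdot$ entropy bounds

\begin{abstract}
  Tchernookov and Nemenman found that, in a Langevin model with a cubic
  force and noise variance $\propto|x|^\alpha$, the information that a
  past of duration $t$ carries about the future grows as $\log t$ at the
  critical point and saturates on one side of it. We give a short proof
  of this behavior and correct its prefactor. For $2<\alpha\le4$, a
  fixed nonzero initial state, and a positive gap between the past and
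  the future, the information is within $2/(\alpha-2)$ nats of that of a
  one-dimensional linear Gaussian process, at all times and at any
  distance from the transition. In particular, the critical divergence
  is $\frac12\log t$, and not the $\alpha$-dependent multiple of
  $\log t$ originally reported. The proof uses one entropy estimate
  twice. It keeps the cubic force and needs no solution of the
  Fokker--Planck equation.
\end{abstract}

\section{Introduction}

Near a continuous phase transition, a system remembers its state for a
long time. Bialek, Nemenman, and Tishby \cite{BNT} proposed to measure
such memory by the {\em predictive information}, the mutual information
between the past and the future of a time series. This quantity does not
depend on the coordinates used to describe the system, which makes it
attractive when no order parameter is known.

We write $S[X]=-\int dx\,P(x)\ln P(x)$ for the differential entropy and
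use angular brackets for averages. When the entropies are finite, the
mutual information is
\begin{equation}
  I[X;Y]=S[Y]-S[Y|X],
  \label{eq:mi}
\end{equation}
where the conditional entropy includes the average over $X$. Information
is in nats throughout, and division by $\ln2$ converts it to bits.

Tchernookov and Nemenman \cite{TN} calculated predictive information for
a nonstationary process with an absorbing state. They discarded the
cubic part of the force, recognized radial diffusion in $n$ dimensions,
continued its Green's function to noninteger $n$, and estimated the
resulting angular integrals. Their main result is an expression for the
information, up to bounded terms, that diverges logarithmically at the
transition and describes the crossover away from it.

Entropies of radial diffusions and related distributions have also been
studied through their explicit Bessel-function densities \cite{BR,KMR}.
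Without explicit densities, upper bounds on the information between two
times are known for Langevin dynamics in a convex potential \cite{LMW}
and for discrete-time systems with nondegenerate noise \cite{PT}.
Establishing a divergence requires a lower bound as well.

In this paper, we obtain matching bounds for the model of
Ref.~\cite{TN}, for all noise exponents considered there, with or
without the cubic force. We show that, in a suitable coordinate, every
transition density has nearly the entropy of a Gaussian of known width.
Subtracting two such entropies gives the result. The dependence on time
and on the control parameter found in Ref.~\cite{TN} is confirmed.
However, {\em the formula printed there is false as it stands}, because
its prefactor is too large. What we prove is the corrected formula, with
an explicit error bound.

\section{The model}

The dynamics is the It\^o equation
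\begin{equation}
  dx=-x(gx^2+\tau)\,dt+\sqrt2\,\sigma|x|^{\alpha/2}\,dB,
  \label{eq:model}
\end{equation}
where $B$ is a standard Brownian motion. We assume throughout that
\begin{equation}
  2<\alpha\le4,\qquad \sigma>0,\qquad g\ge0,\qquad \tau\in\mathbb R .
  \label{eq:range}
\end{equation}
The model of Ref.~\cite{TN} has $g=1$ and $2<\alpha<4$, and the
approximation solved there is $g=0$. The critical point is $\tau=0$. As
in that calculation, we start from a fixed $x_0\ne0$, which we may take
positive by symmetry. Random initial states are treated at the end of
Section~\ref{sec:info}. Appendix~\ref{app} checks that $x$ stays
positive and finite.

Following Ref.~\cite{TN}, we separate the past $[0,t]$ from the future
$[T,\infty)$ by a gap $\tilde t=T-t>0$. By the Markov property,
\begin{equation}
  \Ip(t)=I[x_{[0,t]};x_{[T,\infty)}]=I[x_t;x_T].
\end{equation}
We also keep the parameters $n$ and $\hat\tau$ of that work, and define
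\begin{equation}
  \gamma=\frac{\alpha-2}{2},\qquad n=2+\frac1\gamma\ge3,\qquad
  \hat\tau=\gamma\tau,\qquad v(s)=\int_0^s e^{2\hat\tau t}\,dt .
\end{equation}
Here $v(s)$ is the variance accumulated in time $s$ by the linear
process $dz=\hat\tau z\,dt+dB$.

\section{Invariance and rescaling}

Mutual information is unchanged by invertible transformations of its
arguments, so we may work in a coordinate with unit noise. Up to a
constant factor, this is the coordinate of Ref.~\cite{TN},
$y=x^{-\gamma}/(\sqrt2\,\sigma\gamma)$. It\^o's formula gives
\begin{equation}
  dy=\Big[\hat\tau y+\frac{n-1}{2y}+c\,y^{5-2n}\Big]dt-dB,\qquad
  c=g\gamma\,(2\sigma^2\gamma^2)^{2-n}\ge0 .
  \label{eq:y}
\end{equation}

The linear force is removed by the classical time change for the
Ornstein--Uhlenbeck process \cite{Doob}. Fix a duration $s>0$ and set,
for $0\le t\le s$,
\begin{equation}
  m(t)=\frac{e^{\hat\tau(s-t)}}{\sqrt{v(s)}},\qquad
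  u=\int_0^t m^2\,dt',\qquad r_u=m(t)\,y_t .
\end{equation}
The new time $u$ runs from $0$ to $1$, and $W_u=-\int_0^t m\,dB$ is a
standard Brownian motion in this time. Since $d(m^2)=-2\hat\tau\,du$, we
have $m^2=\kappa-2\hat\tau u>0$, where $\kappa=m(0)^2$. Thus
$r_1=y_s/\sqrt{v(s)}$, and
\begin{equation}
  dr=F(u,r)\,du+dW,\qquad
  F(u,r)=\frac{n-1}{2r}+c\,(\kappa-2\hat\tau u)^{n-3}\,r^{5-2n}.
  \label{eq:r}
\end{equation}

The force $F$ is positive and decreases with $r$. This gives the usual
{\em comparison principle}: if $\tilde r$ is driven by the same noise,
starts no lower than $r$, and feels a force $\tilde F\ge F$, then
$\tilde r\ge r$. Indeed, $r-\tilde r$ is continuously differentiable,
and its derivative is nonpositive whenever $r-\tilde r>0$.

\section{Bounding the entropy}

We use three textbook properties of entropy \cite{CT}. A variable with
variance at most one has entropy at most $\frac12\ln2\pi e$, the value
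for a standard Gaussian. Conditioning does not increase entropy.
Finally, $S[\phi(X)]=S[X]+\av{\ln\phi'(X)}$ for a continuously
differentiable $\phi$ with $\phi'>0$.

\begin{lemma}
  For every fixed $y_0>0$ and every $s>0$, the solution $y_s$ of
  Eq.~(\ref{eq:y}) has a density, and
  \begin{equation}
    -(n-2)\;\le\; S[y_s]-\tfrac12\ln\big(2\pi e\,v(s)\big)\;\le\;0 .
    \label{eq:lemma}
  \end{equation}
\end{lemma}

For the lower bound, we freeze all of the noise except one Gaussian
coordinate, as in the stratification method \cite{DLS}. The sequence of
conditioning, changing variables, and applying Jensen's inequality to
the Jacobian follows Rioul's proof of the entropy power inequality
\cite{Rioul}. A variance and a Jacobian also give the discrete-time
bound of Ref.~\cite{PT}. The step specific to this model is the control
of the Jacobian by scaling.

\begin{proof}
Since $S[y_s]=S[r_1]+\frac12\ln v(s)$, it suffices to compare $S[r_1]$
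with $\frac12\ln2\pi e$. The routine checks that the solutions below
exist, that the averages are finite, and that the stochastic integrals
have zero mean are in Appendix~\ref{app}.

\medskip\noindent{\em Upper bound.}
Let $r$ and $r'$ be independent solutions of Eq.~(\ref{eq:r}) with the
same initial value. Because $F$ decreases with $r$, It\^o's formula gives
\begin{equation}
  2\,{\rm Var}\,r_1=\av{(r_1-r_1')^2}
  =2+2\av{\int_0^1(r_u-r'_u)\big[F(u,r_u)-F(u,r'_u)\big]du}\le2 .
\end{equation}
Hence $S[r_1]\le\frac12\ln2\pi e$.

\medskip\noindent{\em Lower bound.}
Write $W_u=b_u+u\xi$, where $\xi=W_1$ is a standard Gaussian independent
of the Brownian bridge $b$. For fixed $b$, Eq.~(\ref{eq:r}) is an
ordinary differential equation for $r-b$, in which $\xi$ is a constant
additional force. The response $J_u=\partial r_u/\partial\xi$ obeys
$dJ/du=1-|\partial_rF|\,J$ with $J_0=0$, so that
\begin{equation}
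  J_1=\int_0^1du\,\exp\Big(-\int_u^1|\partial_rF(q,r_q)|\,dq\Big)\in(0,1].
\end{equation}
Thus $r_1$ has a density given $b$, and hence also unconditionally. We
condition on $b$, change variables from $\xi$ to $r_1$, and apply
Jensen's inequality to the integral over $u$:
\begin{equation}
  S[r_1]\ge S[r_1|b]=S[\xi]+\av{\ln J_1}
  \ge\tfrac12\ln2\pi e-\int_0^1du\av{\int_u^1|\partial_rF|\,dq}.
  \label{eq:jensen}
\end{equation}

The contraction rate $|\partial_rF|$ is controlled by the growth rate of
$\ln r$. By It\^o's formula,
\begin{equation}
  d\ln r=D\,du+\frac{dW}{r},\qquad
  D=\frac{n-2}{2r^2}+c\,(\kappa-2\hat\tau u)^{n-3}\,r^{4-2n}.
  \label{eq:log}
\end{equation}
The two terms of $|\partial_rF|$ are those of $D$ multiplied by
$(n-1)/(n-2)$ and by $2n-5$, respectively. For $n\ge3$, both factors are
at most $2(n-2)$. Therefore
\begin{equation}
  \av{\int_u^1|\partial_rF|\,dq}\le2(n-2)\av{\ln r_1-\ln r_u}.
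  \label{eq:contraction}
\end{equation}

It remains to show that $r$ grows no faster than diffusively. For
$0<\lambda\le1$, the process $\tilde r_u=r_{\lambda u}/\sqrt\lambda$
starts at $r_0/\sqrt\lambda\ge r_0$ and is driven by the standard
Brownian motion $\tilde W_u=W_{\lambda u}/\sqrt\lambda$. Its force is
\begin{equation}
  \sqrt\lambda\,F(\lambda u,\sqrt\lambda\,r)
  =\frac{n-1}{2r}+c\Big(\frac\kappa\lambda-2\hat\tau u\Big)^{n-3}r^{5-2n}
  \ge F(u,r),
  \label{eq:scaling}
\end{equation}
again because $n\ge3$. By the comparison principle, $\tilde r$ lies
above the solution of Eq.~(\ref{eq:r}) that starts at $r_0$ and is driven
by $\tilde W$. That solution has the same law as $r$. Taking $u=1$ gives
$\langle\ln(r_\lambda/\sqrt\lambda)\rangle\ge\av{\ln r_1}$, that is,
\begin{equation}
  \av{\ln r_1-\ln r_\lambda}\le\tfrac12\ln(1/\lambda).
  \label{eq:growth}
\end{equation}
By Eqs.~(\ref{eq:contraction}) and (\ref{eq:growth}), the term subtracted
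in Eq.~(\ref{eq:jensen}) is at most $(n-2)\int_0^1\ln(1/u)\,du=n-2$.
\end{proof}

\section{Predictive information for the model}
\label{sec:info}

\begin{theorem}
  Consider Eq.~(\ref{eq:model}) with parameters satisfying
  Eq.~(\ref{eq:range}) and a fixed $x_0\neq0$. For all $t\ge0$ and
  $\tilde t>0$,
  \begin{equation}
    \left|\,\Ip(t)-\frac12\ln
      \frac{e^{2\hat\tau(t+\tilde t)}-1}{e^{2\hat\tau\tilde t}-1}\,\right|
    \le n-2=\frac{2}{\alpha-2},
    \label{eq:main}
  \end{equation}
  where the ratio is read as $(t+\tilde t)/\tilde t$ when $\tau=0$.
\end{theorem}

\begin{proof}
By Eq.~(\ref{eq:mi}), $\Ip(t)=S[y_T]-S[y_T|y_t]$. Apply the Lemma to the
first entropy with $s=T$. Since Eq.~(\ref{eq:y}) is a time-homogeneous
Markov dynamics, the Lemma also applies to the second, with $s=\tilde t$
and starting point $y_t$, whatever its value. Each entropy falls short
of its Gaussian value by an amount between $0$ and $n-2$. Their
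difference is therefore within $n-2$ of $\frac12\ln[v(T)/v(\tilde t)]$.
\end{proof}

At the critical point, up to an error of at most $n-2$,
\begin{equation}
  \Ip(t)\approx\frac12\ln\frac{t+\tilde t}{\tilde t}.
  \label{eq:critical}
\end{equation}
Since $v(s)/s$ lies between $1$ and $e^{2\hat\tau T}$ for $s\le T$, the
leading term in Eq.~(\ref{eq:main}) differs from
Eq.~(\ref{eq:critical}) by at most $|\hat\tau|T$. The critical growth
thus persists until $T\sim1/|\hat\tau|$. For $\tau<0$, the leading term
then saturates at $-\frac12\ln(1-e^{-2|\hat\tau|\tilde t})$, a value that
diverges logarithmically as the transition is approached. For $\tau>0$,
we get $\Ip(t)=\hat\tau t+O(1)$. The error bound does not involve $\tau$
or $t$, so it covers the whole crossover.

In Eqs.~(35) and (36) of Ref.~\cite{TN}, the same logarithms carry the
prefactor $n$ in place of $1/2$ (the middle expression in their Eq.~(35)
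corresponds to $n/2$). The Theorem excludes both values, for $g=1$ as
well as for $g=0$. The discrepancy has a simple origin. For $g=0$ and
integer $n$, the process $y$ is distributed as the length of a vector of
$n$ independent linear Gaussian processes. The whole vector carries the
information $\frac n2\ln[v(T)/v(\tilde t)]$, but only its length is a
variable of the model. Correspondingly, the Theorem shows that the two
angular terms dropped from Eq.~(34) of Ref.~\cite{TN} are not bounded at
the transition: in nats, they add up to
$-\frac{n-1}2\ln[v(T)/v(\tilde t)]+O(1)$.

Finally, let $x_0$ be random, with $x_0\ne0$ almost surely. The Markov
property and the chain rule give
\begin{equation}
  \Ip(t)=I[x_0,x_t;x_T]=I[x_t;x_T|x_0]+I[x_0;x_T].
\end{equation}
The first term on the right is an average over fixed initial states, so
it obeys Eq.~(\ref{eq:main}). By the data processing inequality, the
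second lies between $0$ and $I[x_0;x_{\tilde t}]=\Ip(0)$. Thus
Eq.~(\ref{eq:main}) holds with $\Ip(0)$ added to its right-hand side.
This constant is finite whenever $\av{\ln(1+1/|x_0|)}<\infty$. To see
this, define $y$ from $|x|$, and note that the conserved sign of $x$
contributes at most $\ln2$. The Lemma bounds $S[y_{\tilde t}|y_0]$ from
below. Positivity of the relative entropy with respect to the density
$(1+y)^{-2}$ gives $S[y_{\tilde t}]\le2\av{\ln(1+y_{\tilde t})}$, which
is finite by Eq.~(\ref{eq:sup}) below.

\section{Discussion}

The central conclusion of Ref.~\cite{TN}, a logarithmic divergence of
predictive information at the transition with a crossover to a bounded
value for $\tau<0$, follows from a single estimate on the entropy of the
transition density. The density itself is never needed. As a result,
noninteger $n$ and negative $\tau$ require no analytic continuation, and
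the cubic force requires no approximation. Its irrelevance, in the sense
of the renormalization group, is expressed by the inequality in
Eq.~(\ref{eq:scaling}), which holds because $\alpha\le4$.

The corrected prefactor changes one part of the interpretation. The
coefficient of the critical divergence does not grow with the effect of
the noise. It equals $1/2$ for every $2<\alpha\le4$, just as for a single
Brownian coordinate. This agrees with the picture of Ref.~\cite{BNT}, in
which each continuous parameter learned from the past contributes
$\frac12\ln t$. Our error bound grows as $\alpha\to2$, and we make no
claim about that limit. We have also not used or addressed the separate
discussion of temporal filters in Ref.~\cite{TN}.

\appendix

\section{Existence and integrability}
\label{app}

For any continuous path $W$, Eq.~(\ref{eq:r}) is an ordinary
differential equation for $r-W$. While $r>0$, its right-hand side is
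continuous in time and smooth in the unknown, so it has a unique maximal
solution. Integrating from the last time at which $r$ was at most
$\max(r_0,1)$, we obtain
\begin{equation}
  r_u\le\bar r\equiv\max(r_0,1)+\max_{0\le q\le1}F(q,1)
  +2\max_{0\le q\le1}|W_q| .
  \label{eq:sup}
\end{equation}
The solution therefore exists on all of $[0,1]$ if it stays away from
zero. For Brownian $W$, all moments of $\bar r$ are finite.

For integers $k>1/r_0$, let $\zeta_k$ be the first time at which
$r=1/k$, or $1$ if there is no such time. Let $\zeta=\lim_k\zeta_k$.
Stopping Eq.~(\ref{eq:log}) at $\zeta_k$, averaging, and using monotone
convergence gives
\begin{equation}
  \av{\int_0^{\zeta}\frac{du}{2r_u^2}}\le\av{\int_0^{\zeta}D\,du}
  \le\av{\ln(\bar r/r_0)}<\infty .
\end{equation}
Thus $M_u=\int_0^{\min(u,\zeta)}dW/r$ is a continuous square-integrable
martingale, and almost every path of $M$ is bounded. Since
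$\ln r_{\zeta_k}\ge\ln r_0+M_{\zeta_k}$, almost surely
$r_{\zeta_k}>1/k$, and hence $\zeta_k=1$, for large $k$. So $r$ stays
positive and finite on $[0,1]$. As $s$ was arbitrary, the same holds for
$y$ and $x$ at all times. Moreover, every term in the integrated
Eq.~(\ref{eq:log}) has a finite mean, and $M$ has mean zero. The
stochastic integral in the variance calculation has mean zero by
Eq.~(\ref{eq:sup}).

By Fubini's theorem, for almost every bridge $b$ the solution driven by
$b_u+u\xi$ exists on $[0,1]$ for almost every $\xi$. Increasing $\xi$
increases the force, so the comparison principle and Eq.~(\ref{eq:sup})
extend existence to every real $\xi$. The standard theorem on the
dependence of ordinary differential equations on parameters then shows
that $r_u$ is continuously differentiable in $\xi$, and that its
derivative obeys the equation for $J$ used in the Lemma.

\end{document}
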